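# Local distance distributions determine every non-algebraic smooth closed connected surface in three-space

Claude

*Autonomous unpublished manuscript*

## Abstract

The stratified Wasserstein distance of Zhao, Sutherland and Dao Duc compares shapes through ranked local distance distributions, and its injectivity is known under hypotheses on the ranking. We prove injectivity theorems whose only geometric hypotheses are smoothness and non-algebraicity. Consider smooth closed connected surfaces in $\mathbb R^3$, with Euclidean distance and normalized area. If such a surface is not contained in the zero set of a nonzero polynomial, then the law of its local distance distributions determines it up to congruence among all such surfaces. Any genus and any symmetry are allowed. As a consequence, an arbitrarily small random perturbation of the mean ranking almost surely separates any given pair of non-congruent surfaces, one of which is non-algebraic. A sequence of these rankings almost surely yields a Hilbertian metric and characteristic kernels on all non-algebraic surfaces. In every dimension $d\ge4$ the analogous statements fail, even for smooth, strictly convex, non-algebraic hypersurfaces.

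## Author summary

A fast way to describe a cell surface is to record, at each point, the histogram of distances to the rest of the surface, and then to forget which point produced which histogram. We ask whether two different surfaces can produce the same record. For smooth closed surfaces in three dimensions, we show that this is impossible unless both satisfy an exact polynomial equation. We also give a simple way of sorting the histograms that retains this discriminating power. In four or more dimensions, we construct different shapes that no sorting of the histograms can tell apart.

## Introduction

Kernel tests on populations of biological shapes can only detect differences that survive the passage from a shape to its descriptor. Local distance distributions are an attractive descriptor, since they need no alignment and take nearly quadratic time to compute. Zhao, Sutherland and Dao Duc [1] rank and average them to obtain a Hilbertian *stratified Wasserstein distance*, which they apply to cell and nuclear surfaces with Euclidean distances. Their main guarantee is injectivity up to isometry. As their main text explains, it is conditional on hypotheses (H1) and (H2) and on a suitably chosen ranking functional.

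Behind any such guarantee lies an inverse problem: do the unlabeled local distance distributions determine the shape at all? They do not for general metric measure spaces [2], or for finite sets in $\mathbb R^3$ [3], although generic finite configurations are determined by their distances [4]. The closest positive result for continuous shapes is due to Mémoli and Needham [5]. They show that two twice differentiable plane curves are congruent if a twice differentiable measure-preserving map matches their local distributions. For hypersurfaces, they characterize round spheres under curvature assumptions.

Recent work addresses neighboring questions. Syrota et al. [6] use local distributions to align two spaces already known to be isomorphic, assuming that almost all points have distinct distributions. Hur, Khoo and Wang [7] obtain a complete invariant by passing to joint distances from pairs of reference points, which is a larger descriptor. Piening and Beinert [8,9] compare laws of local distributions by slicing their quantile functions. These results do not decide whether the original descriptor determines a surface.

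We prove that it does for every non-algebraic smooth closed connected surface in $\mathbb R^3$, and we transfer this to the stratified distance with explicit rankings. No correspondence between the surfaces is assumed, and different points may share a distribution or a rank. We also show that the result does not extend to any higher dimension.

## Results

We first state the geometric theorem, then its consequence for stratified kernels, and finally the obstruction in higher dimensions. Definitions are collected in Methods, and proofs are in S1–S3 Text.

### Local distance distributions identify surfaces

A *surface* is a compact connected $C^\infty$ surface without boundary embedded in $\mathbb R^3$. It is *algebraic* if some nonzero polynomial vanishes on all of it. We write $\mathcal L(S)$ for the law of the local Euclidean distance distribution at a point chosen uniformly by area. Congruences and rigid motions may reverse orientation.

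**Theorem 1.** *Let $S,S'$ be surfaces, with $S$ not algebraic. If $\mathcal L(S)=\mathcal L(S')$, then $S$ and $S'$ are congruent.*

Algebraic surfaces in this sense are real analytic (S1 Text). The theorem therefore covers every surface that fails to be analytic at even one point, as well as every transcendental analytic surface.

### Perturbed mean rankings give injective stratified distances

Let $D_a$ be the stratified distance obtained by ranking points by the $a$-weighted average of their distance quantiles. The weight $a\equiv1$ is the mean ranking used in [1]. Fix any $\varepsilon>0$ and put

$$a(q)=1+\varepsilon\sum_{j\ge0}2^{-j}\zeta_j\cos(j\pi q),\tag{R1}$$

with the $\zeta_j$ independent and uniform on $[-1,1]$.

**Theorem 2.**

*(i) If $S,S'$ are non-congruent surfaces and $S$ is not algebraic, then $D_a(S,S')>0$ almost surely.*

*(ii) Let $a_1,a_2,\dots$ be independent copies of $a$. Almost surely, $D_*=(\sum_i2^{-i}D_{a_i}^2)^{1/2}$ is a Hilbertian metric on the congruence classes of non-algebraic surfaces. For every $\gamma>0$, the kernels $e^{-\gamma D_*^2}$ and $e^{-\gamma D_*}$ are then characteristic for Borel probability measures on this metric space.*

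### Identifiability fails from dimension four

**Theorem 3.** *For every $d\ge4$ there are non-congruent, non-algebraic, smooth, strictly convex closed hypersurfaces $S_+,S_-\subset\mathbb R^d$, arbitrarily $C^\infty$-close to the unit sphere, with $\mathcal L(S_+)=\mathcal L(S_-)$. Their stratified distance is zero for every ranking that is a function of the local distance distribution.*

**Table 1. Injectivity results for descriptors built from local distances.**

| Work | Descriptor | Shapes | Further assumption |
|---|---|---|---|
| [5] | local distributions | plane curves | a regular matching map exists |
| [1] | stratified embedding | as in [1] | (H1) and (H2) |
| [7] | joint distributions from pairs of points | compact metric measure spaces | none |
| **Theorem 1** | local distributions | surfaces in $\mathbb R^3$ | one surface is non-algebraic |
| **Theorem 2** | stratified embeddings with rankings (R1) | non-algebraic surfaces in $\mathbb R^3$ | holds almost surely in the rankings |

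## Discussion

The proof of Theorem 1 starts from the fact that even moments of a local distance distribution are polynomials in the base point. On a non-algebraic surface, equality of laws therefore extends to a correspondence between open subsets of space. A non-rigid correspondence produces a second Laplacian that agrees with the usual one on all these moments. The normal lines of the surface then satisfy a quadratic equation, and we analyze all such equations. The last surviving case is a surface assembled from pieces of revolution about two axes. In three dimensions the distribution of area fixes the relative position of the axes. In four dimensions two rotations can commute, and Theorem 3 exploits this.

Several questions remain open. We do not settle the case where both surfaces are algebraic, and Theorems 1 and 2 do not cover geodesic distances, polyhedral meshes or solid bodies. We do not claim injectivity for the unperturbed mean ranking. The results concern exact laws and give no quantitative stability bound.

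## Methods

### Shape representation

Let $\mu$ be normalized area on $S$. For every $x$ in the ambient space, the *profile* $\nu_x$ is the law of $|x-y|$ for $y\sim\mu$. Then $\mathcal L(S)$ is the law of $\nu_x$ for $x\sim\mu$. The lower bound on the Gromov–Wasserstein distance called SLB in [1] vanishes exactly when these laws agree.

### Stratified Wasserstein distance

Let $Q_x\in L^2[0,1]$ be the quantile function of $\nu_x$. For $a\in L^2[0,1]$, set $r_a(x)=\langle a,Q_x\rangle$, and let $F_a^{-1}$ be the quantile function of $r_a$ under $\mu$. Following [1], define

$$\Phi_{a,S}(u,q)=\mathbb E_{x\sim\mu}\big[Q_x(q)\mid r_a(x)=F_a^{-1}(u)\big],\qquad D_a(S,S')=\|\Phi_{a,S}-\Phi_{a,S'}\|_{L^2([0,1]^2)}.$$

Tied points are averaged. We do not normalize scale.

## Supporting information

### S1 Text. Proof of Theorem 1

Throughout, $S$ is a non-algebraic surface with centroid at the origin.

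#### Algebraic and geometric preliminaries

A set is *Zariski dense* if no nonzero polynomial vanishes on it. A smooth function $f$ on a connected open set is *Nash* if $R(x,f(x))\equiv0$ for some polynomial $R\ne0$. Nash functions are closed under algebraic operations and differentiation. We use two further facts.

**(A1)** Nash functions are analytic, and are semialgebraic on balls. Indeed, take $R$ squarefree and remove from a ball the zeros of its discriminant and leading coefficient. On each of the finitely many remaining components, $f$ follows one real root. So $f$ is semialgebraic, and smooth semialgebraic functions are analytic [10, Proposition 8.1.8].

**(A2)** A Nash function vanishing on a Zariski dense set is zero. Otherwise we could divide out powers of $f$ to arrange $R(x,0)\not\equiv0$, and $R(x,0)$ would vanish on that set.

Applying (A1) to local graph functions shows that an algebraic surface is analytic and semialgebraic.

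Let $n$ be a unit normal and $W=-dn$. Denote the principal curvatures by $\kappa_i$, the principal directions by $e_i$, and the mean and Gauss curvatures by $H$ and $K$. In a tube around $S$, write $x=p+tn(p)$ and extend functions on $S$ constantly along normals. Then $\partial_t=\nabla t$, and we set

$$J=(1-t\kappa_1)(1-t\kappa_2)=1-2tH+t^2K,\qquad h=\Delta t=\partial_t\log J .$$

Call $p$ a *fold point* if, for some labeling, $\kappa_1\ne\kappa_2$, $\kappa_1\ne0$ and $e_1\kappa_1\neq0$ at $p$.

**Lemma 1.** *The fold points of $S$ are Zariski dense in $\mathbb R^3$.*

*Proof.* Consider

$$f=|(W-\kappa_2)(2\kappa_1\nabla H-\nabla K)|^2+|(W-\kappa_1)(2\kappa_2\nabla H-\nabla K)|^2 .$$

This is a symmetric polynomial in $\kappa_1,\kappa_2$ with smooth coefficients, so it is smooth. It vanishes at umbilics and equals $(\kappa_1-\kappa_2)^4\sum_i(e_i\kappa_i)^2$ elsewhere. Hence fold points are dense in $\{f\ne0\}$.

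Suppose a nonzero polynomial vanishes on the fold points. In a graph chart, the graph function is then locally a branch of a fixed algebraic function on a dense open subset of $\{f\neq0\}$. So $R(\cdot,f)=0$ on $\{f\ne0\}$ for some polynomial $R\ne0$, and $fR(\cdot,f)=0$ on the whole chart. By (A1), $f$ is analytic in every chart. Thus $\{f\ne0\}$ is dense or empty. If it is dense, $S$ is algebraic.

If it is empty and $S$ is not a sphere, take a component of the non-umbilic set. There $e_1\kappa_1=e_2\kappa_2=0$. By the classification of Dupin cyclides [11], the component lies in a Möbius image of a torus of revolution, a circular cylinder or a circular cone. On these three models $|\kappa_1-\kappa_2|\ge c/(1+|x|)$, and $|\kappa_1-\kappa_2|\,ds$ is Möbius invariant. So $|\kappa_1-\kappa_2|$ is bounded below on bounded parts of their images. The component is therefore closed, and equals $S$. Again $S$ is algebraic, a contradiction. ∎

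**Lemma 2.** *Suppose $S$ is analytic. Through every point of some nonempty open subset of $\mathbb R^3$ pass a real normal line and two non-real normal lines of a local complexification of $S$.*

*Proof.* The map $(p,t)\mapsto p+tn(p)$ has Jacobian $J$. At $(p,1/\kappa_1)$, with $p$ a fold point, its kernel is spanned by $e_1$, and $e_1J\ne0$. In suitable analytic coordinates it is therefore $(a,b,c)\mapsto(a,b,c^2)$.

Real points on one side of the critical image have two conjugate preimages with non-real feet. Distinct feet near $p$ have distinct normal lines, because intersecting these lines with the tangent plane at $p$ defines a map with identity differential. The two lines are thus distinct and conjugate, hence non-real. A nearest point of $S$ supplies the real line. ∎

#### Polynomial equations for normal lines

We consider real polynomials $P(x,\xi)$ that are homogeneous in $\xi\in\mathbb R^3$. Their *degree* is the degree in $\xi$. Put $\dot P=\xi\cdot\partial_xP$, and call $P$ *Killing* if $\dot P=0$. Three standard facts will be used.

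- If $P$ divides $\dot P$, then $P$ is Killing, by comparing degrees in $x$.
- Factors of a nonzero Killing polynomial are Killing, since $P(x+s\xi,\xi)$ has degree zero in $s$.
- A Killing polynomial of degree one is $Z(x)\cdot\xi$, with $Z$ an infinitesimal rigid motion. One of degree two is a quadratic form in $(\xi,x\times\xi)$ [12].

Call $P$ *normal* if $P(p+tn(p),n(p))=0$ for all $p\in S$ and all small $t$, and hence for all $t$. If $P$ is normal, so is $\dot P$.

If $P,\tilde P$ are coprime, the system $P=\tilde P=0$, $|\xi|^2=1$ has finitely many solutions over the algebraic closure of $\mathbb R(x)$. Elimination gives:

**(A3)** For every polynomial $g(x,\xi)$ there is a polynomial $R\ne0$ such that $R(x,g(x,\xi))=0$ on all solutions of this system.

**Lemma 3.**

*(a) If two coprime polynomials are normal, then $\nabla t$ is Nash on the tube and $S$ is analytic.*

*(b) A normal polynomial of degree one is not coprime to any normal polynomial of degree at most two.*

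*(c) An irreducible normal polynomial of degree one equals $Z\cdot\xi$ for a rotation field $Z$ tangent to $S$. In that case $S$ is a surface of revolution.*

*Proof.* Part (a) follows from (A3) and (A1). For (b), a coprime pair would have at most two common projective zeros for generic $x$. Part (a) and Lemma 2 give three. For (c), part (b) shows that $P$ divides $\dot P$, so $P=Z\cdot\xi$ is Killing. The field $Z$ is tangent to a compact surface, so it has bounded orbits and is a rotation field. ∎

When $P$ has degree two, we also write $P(x)$ for its symmetric matrix. If $P$ is normal, put $w=P(x)\nabla t$. Differentiating $P(x,\nabla t)=0$ gives $\partial_xP=-2(\operatorname{Hess}t)w$. Hence, at $(x,\nabla t)$,

$$\partial_\xi P=2w,\qquad \partial_\xi\dot P=2\partial_tw-2(\operatorname{Hess}t)w=2[\partial_t,w].\tag{1}$$

#### Differential equations for the moments

Let $M_k(x)=\int|x-y|^{2k}d\mu(y)$, and let $V$ be the span of all $M_k$ and all $|x|^{2k}$, $k\ge0$. The values $M_k(x)$ determine $\nu_x$. Since $\Delta M_k=2k(2k+1)M_{k-1}$, the space $V$ is invariant under $\Delta$.

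The heat flow $u_s=e^{s\Delta}\mu$ is a series in the $M_k$ with universal coefficients, converging locally uniformly with all derivatives. As $s\downarrow0$, Laplace's method gives $-4s\log u_s\to\operatorname{dist}(\cdot,S)^2$. In the tube, with $|S|$ the area,

$$u_s\sim |S|^{-1}(4\pi s)^{-1/2}J^{-1/2}e^{-t^2/4s}.\tag{2}$$

An *annihilator* is an operator $L=\sum T_{ij}\partial_i\partial_j+\sum b_i\partial_i$ with polynomial coefficients and $LV=0$. Its second-order symbol is $T(x,\xi)=\sum T_{ij}\xi_i\xi_j$. Cramer's rule, applied to the derivatives of the elements of $V$, gives:

**(A4)** For $x$ outside a proper algebraic set, every linear functional on 2-jets at $x$ that kills $V$ is the value at $x$ of an annihilator.

**Lemma 4.** *The principal symbol of an annihilator $L$ is normal. Moreover $T(x,x)=0$, and $L\Delta^j\mu=0$ for all $j\geq0$.*

*Proof.* We have $Lu_s=0$. For $x$ in the tube, the probability measures proportional to $e^{-|x-y|^2/4s}d\mu(y)$ concentrate at the foot $p$ of $x$. The leading term of $Lu_s/u_s$ shows that the principal symbol vanishes at $(x,x-p)$. Applying $L$ to $|x|^2$ and $|x|^4$ gives $T(x,x)=0$. For the last claim, differentiate $Lu_s=0$ in $s$ and let $s\downarrow0$. ∎

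**Proposition 5.**

*(a) If $S$ is a surface of revolution with rotation field $Z$, then $V$ has transcendence degree two, and $Z\cdot\xi$ divides the second-order symbol of every annihilator.*

*(b) Otherwise $V$ has transcendence degree three and no nonzero annihilator of order one. If nonzero annihilators exist, there is a single Killing polynomial $P$ of degree two such that all their symbols have the form $c(x)P$.*

*Proof.* After removal of its factors depending only on $x$, the symbol of a nonzero first-order annihilator is irreducible and normal. By Lemma 3, such an operator forces $S$ to be of revolution, and any two such operators are pointwise dependent. The Jacobian criterion now gives both transcendence degrees. The divisibility in (a) follows from Lemma 3(b).

Assume that $S$ is not of revolution. Write the symbol of a nonzero annihilator $L$ as $T=c(x)P$, where $P$ has no nonconstant factor depending only on $x$. We first show that $P$ is Killing.

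*Reducible case.* Suppose $P=P_1P_2$, with both factors of degree one and $P_2$ not Killing. Put $f=P_1(x,\nabla t)$. On $\{f\ne0\}$, the coprime polynomials $P_2$ and $\dot P_2$ vanish at $(x,\nabla t)$. By (A3), $fR(x,f)=0$ on the whole tube for some $R\neq0$, so $f$ is analytic. Hence either $P_1$ or $P_2$ is normal. This contradicts Lemma 3(c).

*Irreducible case.* Suppose $P$ is irreducible and not Killing. Then $P$ and $\dot P$ are coprime, so $S$ is analytic and $\nabla t$ is Nash. By (A2), a polynomial expression in $x$ and the positive-order derivatives of $t$ that vanishes on $S$ vanishes on the tube. We use this repeatedly.

Put $X=T(x)\nabla t$. For a distribution $g$ in one variable and a smooth function $f$,

$$L(g(t)f)=g'(t)\,(fLt+2Xf)+g(t)Lf .$$

With $\delta=\delta(t)=|S|\mu$ and $h_2=h^2+2\partial_th$, we have

$$\Delta\delta=\delta''+h\delta',\qquad \Delta^2\delta=\delta''''+2h\delta'''+h_2\delta''+(\Delta h)\delta'.$$

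In each equation $L\Delta^j\delta=0$, the coefficient of the highest derivative of $\delta$ must vanish on $S$. The equation for $j=0$ gives $Lt\equiv0$. The equation for $j=1$ then gives $Xh\equiv0$, followed by $Lh\equiv0$. The equation for $j=2$ then gives $Xh_2\equiv0$.

Writing $k_i=\kappa_i/(1-t\kappa_i)$, we have $h=-(k_1+k_2)$ and $h_2=-(k_1-k_2)^2$. Since $Xt=0$, it follows that $XH=XK=0$. Thus $w=P(x)\nabla t$ kills $t,H,K$, and so does $[\partial_t,w]$. One of $H,K$ is nonconstant, since $S$ is not a sphere. By analyticity the two fields are parallel everywhere.

By (1), $\partial_\xi P\times\partial_\xi\dot P$ vanishes along all normal lines, including the complexified ones. Choose a generic $x$ in the open set of Lemma 2. The conic $P(x,\cdot)=0$ and the cubic $\dot P(x,\cdot)=0$ have no common component. They meet with multiplicity at least two in each of three normal directions. They also meet in the direction $x$, because $P(sx,x)=0$ for all $s$. This fourth direction is distinct from the others for almost every $x$, since $\{p:p\times n(p)=0\}$ is a proper analytic subset of $S$. The total multiplicity is at least seven, contradicting Bézout's theorem.

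*Uniqueness.* Let $L_1,L_2$ have symbols $c_1P_1,c_2P_2$, with $P_i$ Killing. Applying the result just proved to $c_2L_1+|x|^2c_1L_2$ gives $P_1+|x|^2P_2=c(x)P_3$, with $P_3$ Killing. Hence $2(x\cdot\xi)P_2=\dot cP_3$. The irreducible polynomial $x\cdot\xi$ is not Killing, so it does not divide $P_3$. Thus $P_3$ divides $P_2$, and then $P_1$. The quotients are Killing of degree zero, hence constant. ∎

#### Extending the correspondence off the surfaces

Now assume $\mathcal L(S)=\mathcal L(S')$. Center $S'$ and mark its objects with primes. Since $|x|^2=M_1(x)-\frac12\int M_1d\mu$, the sequences $(|x|^2,M_2,M_3,\dots)$ and $(|x|^2,M_2',M_3',\dots)$ have the same law. By compactness they have the same image on the two surfaces.

Choose a transcendence basis $F=(F_1,\dots,F_\ell)$ from the first sequence, with $F_1=|x|^2$. Here $\ell\in\{2,3\}$. The set $F(S)=F'(S')$ is Zariski dense in $\mathbb R^\ell$. It also has measure zero: when $\ell=2$, this follows from Sard's theorem and rotation invariance. It is therefore not semialgebraic, so **$S'$ is not algebraic**.

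Consequently the two sequences satisfy the same polynomial relations on $\mathbb R^3$, and all the preceding results apply to $S'$. The assignments $M_k\mapsto M_k'$ and $|x|^{2k}\mapsto|x|^{2k}$ define a linear bijection $v\mapsto v'$ from $V$ to $V'$ that commutes with $\Delta$.

The field generated by $V$ is a finite extension of $\mathbb R(F)$, since subfields of $\mathbb R(x)$ containing $\mathbb R$ are finitely generated. Choose a primitive element $G\in V$, with minimal equation $R(F,G)=0$. Outside a proper algebraic set, cover $\mathbb R^\ell$ by finitely many disjoint, simply connected, open semialgebraic *cells*. Choose them to avoid the critical values of $F$ and $F'$, and the zeros of the discriminant and leading coefficient of $R$.

Suppose that $F(x)=F'(x')$ lies in a cell and $G(x)=G'(x')$. Near these points, $G$ and $G'$ are given by the same analytic root of $R$. Each $v\in V$ satisfies a relation $b(F)v=c(F,G)$ with $b\neq0$, and $v'$ satisfies the same relation. Since $F$ and $F'$ are submersions, continuity gives analytic functions $g_v$ with

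$$v=g_v\circ F\ \text{ near }x,\qquad v'=g_v\circ F'\ \text{ near }x'.\tag{3}$$

The neighborhoods do not depend on $v$. In particular $\nu_x=\nu'_{x'}$. The same holds with $S'=S$.

It suffices to find a rigid motion $g$ with $M_k=M_k'\circ g$ on an open set for all $k$. These polynomial identities then hold everywhere, so $u_s=u_s'\circ g$ and $S'=gS$.

#### Surfaces of revolution

On rotation-invariant functions, in cylindrical coordinates $(\rho,z)$, the Laplacian acts as $\mathcal D=\partial_\rho^2+\partial_z^2+\rho^{-1}\partial_\rho$. We use the following observation.

**(A5)** A local diffeomorphism of the half-plane that intertwines $\mathcal D$ with itself has the form $(\rho,z)\mapsto(\rho,\pm z+c)$. Indeed, it preserves the symbol and so is an isometry. It then preserves the vector field $\rho^{-1}\partial_\rho$, and hence its length $\rho^{-1}$.

Let $\ell=2$. By Proposition 5, both surfaces are of revolution. Choose $x\in S$ as in (A4), with $F(x)$ in a cell, and choose $x'\in S'$ with the same profile. These points are off the axes, because $F$ and $F'$ have rank two there. So $F$ and $F'$ are local charts on the two half-planes.

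In both charts, $\mathcal D$ sends $g_v$ to $g_{\Delta v}$. The difference of its two expressions thus kills every $g_v$. At any point near $x$, this difference lifts to a functional on 2-jets that kills $V$. By (A4) and Proposition 5(a), the symbol of the lift vanishes on $Z^\perp=\operatorname{span}(dF_1,dF_2)$. The difference therefore has no second-order part. It also kills the constants and both coordinate functions, so it is zero. Now (A5) gives the required rigid motion.

#### Reduction to two infinitesimal rigid motions

From now on $\ell=3$. The maps $F$ and $F'$ are proper, so the preimage of a cell consists of finitely many *sheets*, each mapped diffeomorphically onto the cell. By Lemma 1, some sheet $U$ of $F$ contains a Zariski dense set of fold points.

Consider all sheets of $F$ or $F'$ over the same cell that carry the same root of $R$ as $U$. Each is the image of $U$ under a Nash diffeomorphism $\psi$ preserving the value of $(F,G)$. We call these maps *self-matchings* and *cross-matchings*, respectively. At least one cross-matching exists, and by (3) all matchings preserve profiles.

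For either kind of matching, mark the objects of the target with primes. Then $u_s=u_s'\circ\psi$. So $\psi$ preserves distance to the surface. Near $S\cap U$, with a suitable local orientation, (2) gives

$$t=t'\circ\psi,\qquad |S|=|S'|,\qquad J=J'\circ\psi .\tag{4}$$

The operator $L_\psi=\Delta-\psi^*\Delta$ kills $V$ on $U$. Its second-order symbol $T_\psi$ vanishes identically exactly when $\psi$ is rigid.

Suppose, for a contradiction, that no cross-matching is rigid. By (A4), both surfaces have nonzero annihilators. Let $P,P'$ be given by Proposition 5(b). For any non-rigid matching,

$$T_\psi=\lambda P=\lambda'\,\psi^*P'\tag{5}$$

on a dense open set, for scalar functions $\lambda,\lambda'$. By (A2), we can choose a fold point $p_0\in U$ at which all three symbols in (5) are nonzero. We may also require $\det P(p_0)\ne0$, unless $\det P\equiv0$.

By (1), the field $w=P(x)\nabla t$ commutes with $\partial_t$. Thus

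$$w(p+tn)=(I-tW)w(p).\tag{6}$$

**Lemma 6.** *Near $p_0$ we have $wH=wK=0$. The corresponding statement holds on the target surface near $\psi(p_0)$.*

*Proof.* Pull back all primed objects by $\psi$. Then $\partial_t-\partial_t'=T_\psi\nabla t=\lambda w$, and (4) gives

$$L_\psi t=(\partial_t-\partial_t')\log J=-2\lambda t\,wH+O(t^2).$$

Letting $s\downarrow0$ in $L_\psi u_s=0$ yields $(L_\psi t)\,\delta'(t)=0$, which means $L_\psi t=O(t^2)$. Hence $wH=0$.

It follows that $H$, like $H'$, is constant along the integral curves of $\partial_t'$. The two functions agree at $t=0$, because $J=J'$. So $H=H'$ near $p_0$, and then $K=K'$. Finally, $\lambda wK=\partial_tK-\partial_t'K'=0$. The argument is symmetric in the two surfaces. ∎

**Lemma 7.** *We have $\det P\equiv0$.*

*Proof.* Since $P(x,x)=0$, we can write $P=m\cdot Am+m\cdot B\xi$, with $m=x\times\xi$, constant matrices $A,B$, and $A$ symmetric. Put $Y=P(x)x=\frac12Bx\times x$ and $N=x\times Y$. In the orthogonal basis $x,Y,N$, the first row of the Gram matrix of $P(x)$ is $(0,|Y|^2,0)$. Using $x\times N=-|x|^2Y$, we obtain

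$$\det P(x)=-|x|^{-4}P(x,N)=-Y\cdot AY+\tfrac12\,Y\cdot B^2x .\tag{7}$$

This polynomial cannot be a nonzero constant times the square of an irreducible quadratic. If it were, it would be homogeneous of degree four, since it vanishes to order at least three at the origin. Then $x,Bx,B^2x$ would always be dependent, so $B=cI+ab^{\mathsf T}$ for some vectors $a,b$. But then $(b\cdot x)^2$ would divide (7).

Suppose now that $\det P\not\equiv0$. For $p\in S$ near $p_0$, the focal points $f=p+n/\kappa_1$ form an immersed surface $\Sigma$ with tangent planes $\operatorname{span}(n,e_2)$. Write $w(p)=w_1e_1+w_2e_2$. This vector is nonzero, because $\det P(p)\ne0$. Since $w\kappa_1=0\ne e_1\kappa_1$, we have $w_2\ne0$. By (6),

$$P(f)n=\gamma e_2,\qquad \gamma=(1-\kappa_2/\kappa_1)w_2\ne0 .$$

Differentiate this identity along $e_1$ and take the $e_1$-component. We use $df(e_1)=e_1(1/\kappa_1)\,n$, the identity $(\partial_nP)n=-Ww$ from (6), and the Codazzi equation $e_2\kappa_1=(\kappa_2-\kappa_1)\langle\nabla_{e_1}e_2,e_1\rangle$. The result is

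$$\frac{w_1\,e_1\kappa_1}{\kappa_1}-\kappa_1P(f,e_1)=-\frac{w_2\,e_2\kappa_1}{\kappa_1}.$$

So $P(f,e_1)=\kappa_1^{-2}w\kappa_1=0$, and $P(f)e_1=\tilde\gamma e_2$ for some $\tilde\gamma$. The matrix $P(f)$ therefore has rank two. Its kernel is spanned by $k=\gamma e_1-\tilde\gamma n$, which is transverse to $\Sigma$.

Thus $\det P$ vanishes on $\Sigma$. Its derivative in the direction $k$ is a multiple of $\dot P(f,k)=0$, so its whole gradient vanishes on $\Sigma$. Some irreducible factor of $\det P$ vanishes on an open part of $\Sigma$, and it must then be a repeated factor. It is not linear, because the normal lines of $S$ are tangent to $\Sigma$ and do not lie in one plane. As $\det P$ has degree at most four, it is a constant times the square of an irreducible quadratic. This was excluded above. ∎

**Lemma 8.** *Both $P$ and $P'$ are reducible.*

*Proof.* Suppose $P$ is irreducible. If $Y\not\equiv0$, then (7) and Lemma 7 show that $P(x,\cdot)$ vanishes on $\operatorname{span}(x,N)=Y^\perp$. So $Y\cdot\xi$ divides $P$ over $\mathbb R(x)$, contradicting Gauss's lemma. Hence $B$ is scalar and $P=m\cdot Am$, with $\operatorname{rank}A\ge2$.

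On $S$, put $m=p\times n$ and $\Omega=Am$. The function $|p|$ is not locally constant at $p_0$, so $m\ne0$ on some open set near $p_0$. If $\Omega$ vanished on that set, $m$ would have a fixed direction. A piece of $S$ and its normals would then lie in one plane, which is impossible. Choose a point of that set with $\Omega\ne0$.

Since $\Omega\cdot m=0$, write $\Omega=\alpha p+\beta n$. We have $w(p+tn)=\Omega\times(p+tn)$. Along a trajectory of $w$ on $S$, with parameter $\tau$, equation (6) gives

$$p_\tau=-\beta m,\qquad n_\tau=\alpha m,\qquad m_\tau=\Omega\times m .$$

As $n_\tau=-Wp_\tau$, we have $\beta\ne0$, and $\kappa=\alpha/\beta$ is a principal curvature. It is constant along the trajectory by Lemma 6. So $e=\kappa p+n$ is constant. From $Am=\beta e$ we get $Am_\tau=\beta_\tau e$. The vectors $m,m_\tau$ span $e^\perp$, so the quadratic form of $A$ vanishes on $e^\perp$. Then $e\cdot(x\times\xi)$ divides $P$, a contradiction.

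By (5), $\det P'\equiv0$ as well. Since $\psi$ preserves $|x|$, the same argument applies at $\psi(p_0)$. ∎

#### Surfaces with two axes

We now have $P=(Z_1\cdot\xi)(Z_2\cdot\xi)$ for infinitesimal rigid motions $Z_1,Z_2$, and similarly for $P'$.

**Lemma 9.** *The fields $Z_1,Z_2$ are rotations about distinct axes lying in a common plane $\Pi$. Let $\eta$ be signed distance to $\Pi$. Off $\Pi$, the operator $L_*=Z_1\circ\eta^{-1}Z_2$ kills $V$ and every local function invariant under $Z_1$ or under $Z_2$.*

*Proof.* Put $f_i=Z_i\cdot n$, so that $Z_it=f_i$ in the tube. We have $f_1f_2=0$. Neither factor vanishes identically, since $S$ is not of revolution. In particular $Z_1,Z_2$ are not proportional.

Let $O\subset S$ be the open set where $f_2$ does not vanish to infinite order. The set $\{f_2\ne0\}$ is dense in $O$, so $Z_1$ is tangent to $S$ on $O$. Let $g_s$ be the flow of $Z_1$, and let $f_2(p)\ne0$. As long as the orbit of $p$ stays in $O$,

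$$f_2(g_sp)=Z_2(g_sp)\cdot dg_s\,n(p).$$

The right side is a nonzero analytic function of $s\in\mathbb R$. At a first exit time from $O$ it would vanish to infinite order, so the orbit never exits. The orbit is therefore bounded, and $Z_1$ is a rotation field. Moreover $\{f_2\ne0\}$ lies in an open subset $O_1\subset S$ invariant under these rotations. By symmetry, $Z_2$ is a rotation field too.

By connectedness, the closure of $\{f_1\ne0\}$ has a boundary point $p$ in $S$. Both $f_1$ and $f_2$ vanish to infinite order at $p$. So $Zt$ vanishes to infinite order at $p$ for every $Z$ in the Lie algebra $\mathfrak g$ generated by $Z_1,Z_2$. In particular, $\mathfrak g$ does not contain all translations.

If the axes were skew, $\mathfrak g$ would project onto $\mathfrak{so}(3)$. Its translations would form a proper invariant subspace of $\mathbb R^3$, and so would be zero. Then $\mathfrak g\cong\mathfrak{so}(3)$ would generate a compact group. That group has a fixed point, which would lie on both axes. Hence the axes are coplanar.

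Take orthonormal coordinates $(y_1,y_2,\eta)$ adapted to $\Pi$, and set

$$\Theta=(y_1,\ y_2,\ y_1^2+y_2^2+\eta^2).$$

Let $(\rho_i,z_i)$ be cylindrical coordinates about the $i$th axis. The spaces $\mathcal E_i=\operatorname{span}(1,z_i,\rho_i^2+z_i^2)$ are distinct three-dimensional subspaces of $\mathcal E=\operatorname{span}(1,\Theta_1,\Theta_2,\Theta_3)$. Thus

$$\mathcal E=\mathcal E_1+\mathcal E_2 .\tag{8}$$

A rotation field with axis in $\Pi$ maps $\mathcal E$ into $\mathbb R\eta$. By the chain rule, $\eta^{-1}Z_2$ preserves $Z_1$-invariant functions. So $L_*$ kills both kinds of invariant function. These include $|x|^{2k}$, since $P(x,x)=0$ forces one of the $Z_i\cdot x$ to vanish.

It remains to treat $M_k$. Distances are invariant under $Z_2$, and the tangential part of $Z_2$ has surface divergence $2Hf_2$. Integration by parts gives

$$Z_2M_k(x)=-\int_{O_1}f_2(y)\,\big(\partial_{n(y)}-2H(y)\big)|x-y|^{2k}\,d\mu(y).$$

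Let $\theta$ be the angle about the first axis, measured so that $\eta=\rho_1\sin\theta$. The function $t$ is $Z_1$-invariant near $O_1$. So on each orbit in $O_1$, the function $f_2=Z_2t$ is a constant multiple of $\sin\theta(y)$. The rest of the integrand is an even function of $\theta(x)-\theta(y)$. The integral is thus $\sin\theta(x)$ times a $Z_1$-invariant function, and $L_*M_k=0$. ∎

**Completion of the proof.** Let $\psi$ be any non-rigid matching. The operator $\eta^2L_*$ is an annihilator. By (A4) and Proposition 5(b), $L_\psi$ is a multiple of $L_*$ at generic points. So it kills all $Z_i$-invariant functions.

By (5), on a small open set and after relabeling, $\psi$ sends $Z_i$-orbits to $Z_i'$-orbits. The induced maps of half-planes therefore intertwine $\mathcal D$. By (A5),

$$\rho_i'\circ\psi=\rho_i,\qquad z_i'\circ\psi=\pm z_i+c_i\qquad(i=1,2).\tag{9}$$

By (8) and analyticity, $\Theta'\circ\psi$ is an invertible affine function of $\Theta$ throughout $U$.

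We have $\eta^2=q(\Theta)$, where $q=\Theta_3-\Theta_1^2-\Theta_2^2$. Hence $(\eta'\circ\psi)^2=q_\psi(\Theta)$ for an irreducible quadratic $q_\psi$. Since $\det d\Theta=2\eta$,

$$|\det d\psi|=c_\psi\,|\eta|\;q_\psi(\Theta)^{-1/2},\qquad c_\psi>0,\tag{10}$$

wherever $\eta\ne0$. A rigid matching also satisfies (10), with $q_\psi=q$ and $c_\psi=1$.

Let $E\subset U$ be Borel. The points of $S$ whose profile belongs to $\{\nu_x:x\in E\}$ are exactly those in the disjoint sets $\psi(E)$, as $\psi$ ranges over self-matchings. The same holds for $S'$ and cross-matchings. By (4), the total areas agree, and the area Jacobian of $\psi$ on $S$ equals $|\det d\psi|$. Equality of the two laws therefore gives

$$\sum_{\psi\ \mathrm{self}}|\det d\psi|=\sum_{\psi\ \mathrm{cross}}|\det d\psi|$$

on $S\cap U$. By (A2), this identity holds on $U$.

Insert (10). Inverse square roots of pairwise non-proportional irreducible polynomials are linearly independent. All coefficients are positive, and the identity matching contributes $q^{-1/2}$ on the left. So some cross-matching has $q_\psi=c^2q$ with $c>0$.

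For this matching, $\eta'\circ\psi=\pm c\eta$. Compare the quadratic parts of

$$\Theta_3'-\Theta_1'^2-\Theta_2'^2=c^2(\Theta_3-\Theta_1^2-\Theta_2^2),$$

where $\Theta'$ is affine in $\Theta$. It follows that $(\Theta_1',\Theta_2')$ does not involve $\Theta_3$, and is obtained from $(\Theta_1,\Theta_2)$ by a similarity of ratio $c$. Thus $\psi$ is a similarity of $\mathbb R^3$, and (9) forces $c=1$. This cross-matching is rigid, a contradiction. Theorem 1 follows. ∎

### S2 Text. Proof of Theorem 2

The argument uses linear functionals of quantile functions, as in the slicing of Piening and Beinert [8,9]. It applies to stratified embeddings because

$$\int_0^1a(q)\Phi_{a,S}(u,q)\,dq=F_a^{-1}(u)\quad\text{for almost every }u.$$

Hence $D_a(S,S')=0$ implies that, for every $k$,

$$h_k(a):=\int\langle a,Q_x\rangle^kd\mu-\int\langle a,Q'_x\rangle^kd\mu'=0 .$$

Each $h_k$ is a continuous homogeneous polynomial on $L^2[0,1]$. If all of them vanished identically, the two bounded random quantile functions would have equal characteristic functionals. This would give $\mathcal L(S)=\mathcal L(S')$. Under the assumptions of (i), Theorem 1 therefore provides $k$ with $h_k\not\equiv0$.

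By density, $h_k$ is nonzero on the span of $\cos(j\pi q)$, $0\le j\le N$, for some $N$. Conditionally on $(\zeta_j)_{j>N}$, the value $h_k(a)$ is a polynomial in $\zeta_0,\dots,\zeta_N$ with nonzero part of degree $k$. So $h_k(a)\ne0$ almost surely, which proves (i).

Almost surely, the sequence $(a_i)$ is dense in the support of the law of $a$. This event does not depend on the surfaces. On it, $D_*(S,S')=0$ forces every $h_k$ to vanish on that support. By the previous paragraph, $S$ and $S'$ are then congruent.

The map $S\mapsto(2^{-i/2}\Phi_{a_i,S})_i$ takes values in a separable Hilbert space, since $0\le\Phi_{a,S}\le\operatorname{diam}S$. It is injective on congruence classes of non-algebraic surfaces and induces $D_*$. Gaussian and Laplace kernels on a separable Hilbert space are characteristic [13]. Distinct Borel probability measures on a metric subspace have distinct pushforwards to the ambient space. This proves (ii). ∎

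### S3 Text. Proof of Theorem 3

The construction is modeled on the torus-action method for isospectral manifolds of Gordon [14] and Schueth [15], in which different symmetries match different Fourier components.

Write points of $\mathbb R^d=\mathbb C^2\times\mathbb R^{d-4}$ as $(r_1e^{i\theta_1},r_2e^{i\theta_2},y)$. Put $\alpha=\theta_1+\theta_2$ and $\beta_\pm=\theta_1\pm2\theta_2$. Choose smooth functions $\chi_1,\chi_2\ge0$ of $(r_1,r_2)$ with disjoint compact supports in $(0,\infty)^2$. Require $\chi_j$ to have a unique maximum, at a point $(a_j,b_j)$ with $a_j^2+b_j^2=1$. Let $S_\pm$ be the radial graph over the unit sphere of

$$R_\pm=1+\varepsilon\chi_1(1+\cos\alpha)-\varepsilon\chi_2(1+\cos\beta_\pm).$$

For small $\varepsilon>0$, these hypersurfaces are smooth and strictly convex, and they tend to the sphere as $\varepsilon\to0$. Each contains an open piece of the unit sphere without being that sphere. So neither is analytic, and by (A1) neither is algebraic.

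**The profile laws agree.** The area measure of $S_\pm$ is $\sigma_0+\sigma_1+\sigma_2^\pm$. Here $\sigma_0$ is area on the sphere, and the signed measures $\sigma_1,\sigma_2^\pm$ account for the two disjoint perturbations. The measure $\sigma_1$ is invariant under the torus rotations that preserve $\alpha$. The measure $\sigma_2^\pm$ is invariant under those that preserve $\beta_\pm$. The reflection $\theta_2\mapsto-\theta_2$ exchanges $\sigma_2^+$ and $\sigma_2^-$, so the total areas are equal.

For a unit vector $\omega$ with $r_1r_2\ne0$, put $I_\pm(\omega)=(r_1,r_2,y,\alpha,\beta_\pm)$. Profiles are linear in the measure. So the profile of $S_\pm$ at $R_\pm(\omega)\omega$ is a function of $I_\pm(\omega)$, and it is the same function for both signs. The same is true of the area density $R_\pm^{d-2}(R_\pm^2+|\nabla R_\pm|^2)^{1/2}$, because the perturbations have disjoint supports.

Both maps $(\theta_1,\theta_2)\mapsto(\alpha,\beta_\pm)$ are surjective homomorphisms of the torus, so they preserve Haar measure. Thus $I_+$ and $I_-$ have the same law under the round measure, and $\mathcal L(S_+)=\mathcal L(S_-)$. When the ranking is a function of the profile, the stratified embedding depends only on this law.

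**The hypersurfaces are not congruent.** Both centroids are at the origin. For the $y$-coordinates this follows from the symmetry $y\mapsto-y$. For the complex coordinates it follows by integrating in the angles, since neither $(1,0)$ nor $(0,1)$ is a multiple of $(1,1)$ or $(1,\pm2)$. A congruence would therefore be an orthogonal map.

The directions of the points farthest from the origin satisfy $(r_1,r_2)=(a_1,b_1)$ and $\alpha=0$. The directions of the nearest points satisfy $(r_1,r_2)=(a_2,b_2)$ and $\beta_\pm=0$. The inner product of a farthest direction and a nearest direction is at most $a_1a_2+b_1b_2$, with equality exactly when their angles coincide.

The number of maximizing pairs is thus the number of solutions of $\alpha=\beta_\pm=0$ on the torus. It is $1$ for $S_+$ and $3$ for $S_-$. Orthogonal maps preserve this number, so no congruence exists. ∎
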